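\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{definition}[theorem]{\textbf{Definition}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ini}{in}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\qed}{\phantom{.}\hfill$\square$\par\medskip}

\begin{document}

\title{The Bravyi-Terhal Exponent for Abelian Two-Block Codes\\ of Weights Five and Six is Sharp over Large Fields}
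\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arnault, Gaborit, Rozendaal, Saussay and Z\'emor proved that binary Abelian Two-Block Group Algebra (2BGA) codes of length $2n$ and fixed check weight $w$ have minimum distance $O(n^{1-1/(w-2)})$. The same bound holds uniformly over all finite fields. We show that in this generality its exponent is optimal for $w=5$ and $w=6$. We construct Bivariate Bicycle codes of weight six and distance $\Omega(n^{3/4}/\log^9 n)$, and explicit Generalised Bicycle codes of weight five and distance $\Theta(n^{2/3})$. For every $w\geq 4$ we also construct codes of distance $\Theta(n^{1-1/\lfloor w/2\rfloor})$, so that the term $1/(w-2)$ is always correct within a factor of two. All three constructions use qudits over fields whose size is exponential in $n$ and whose characteristic grows with $n$.
\end{abstract}

\section{Introduction}

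\subsection{Motivations}

An Abelian 2BGA code \cite{LP24} is specified by an abelian group of order $n$ and two elements $a,b$ of its group algebra. Its length is $2n$, and the weight $w$ of its checks is the total number of terms of $a$ and $b$. Cyclic groups give the Generalised Bicycle codes \cite{KP13}. Products of two cyclic groups give the Bivariate Bicycle codes, whose weight-six members are prominent candidates for quantum memories \cite{IBM24}.

Arnault et al.\ \cite{AGRSZ25} extended the Bravyi-Terhal bound \cite{BT09} to all lattice quotients $\Z^D/\Lambda$. They observed that an Abelian 2BGA code is local on such a quotient with $D=w-2$, and deduced that for fixed $w$ its distance satisfies
\begin{equation}\label{eq:upper}
d=O\big(n^{1-\frac1{w-2}}\big).
\end{equation}
The toric code attains this for $w=4$. For larger weights the argument looks wasteful, since it spends a separate dimension on each monomial. Moreover, on the cubic quotient $(\Z/L\Z)^{w-2}$ the code is a hypergraph product, of distance at most $\sqrt n$. We ask whether other boundary conditions can raise the distance all the way to \eqref{eq:upper}.

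\subsection{Previous results}

For cyclic groups, a bound of the same type as \eqref{eq:upper} was first given by Wang and Pryadko \cite{WP22}. The published lower bounds of which we are aware, for Abelian 2BGA codes of fixed weight over any field, do not exceed the order $\sqrt n$. See \cite{ADVK26} for recent families of weight six. Codes of weight six over non-binary fields were explored numerically in \cite{LC26,H26}, where larger alphabets are observed to give better parameters.

Without the two-block structure, the Bravyi-Terhal bound can be attained by building local codes out of good quantum LDPC codes \cite{WB24,LWH23}. Closer to our constructions are Yoshida's classical codes defined by Pascal's rule modulo $p$, whose distance exponent approaches the optimum as $p$ grows \cite{Y13a}, and their quantum counterparts \cite{Y13b}. The additional difficulty in the quantum case is that the weight of a logical operator must be bounded after adding an arbitrary stabilizer.

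\subsection{Contributions}

The bound \eqref{eq:upper} is stated in \cite{AGRSZ25} over $\F_2$, but its proof works over every field with the same constant (Proposition~\ref{prop:upper}). Let $\vartheta(w)$ be the infimum of the exponents that can replace $1-\frac1{w-2}$ in \eqref{eq:upper}, uniformly over all finite fields. We prove that
\[
\vartheta(5)=\frac23,\qquad \vartheta(6)=\frac34,\qquad
1-\frac1{\lfloor w/2\rfloor}\leq\vartheta(w)\leq1-\frac1{w-2}\quad\text{for all }w\geq4 .
\]
The lower bounds come from the following families of codes over $\F_q$. Here $p$ is a prime (odd in the first line), $L\geq2$ and $m=\lfloor w/2\rfloor$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c|l|c}
$w$ & $n$ & $k$ & $d$ & field & Theorem\\ \hline
$6$ & $p^4$ & $2$ & $\Omega(p^3/\log^9p)$ & $q>16^n$, a power of $p$ & \ref{thm:six}\\
$5$ & $L^2(L+1)$ & $2$ & $\geq L^2/7$ & $q>3^n$, prime & \ref{thm:five}\\
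$\geq4$ & $p^m$ & $2p^{m-2}$ & $\binom{p+m-2}{m-1}$ & $q>16^n$, a power of $p$ & \ref{thm:all}
\end{tabular}
\end{center}

Thus any improvement of the exponent of \cite{AGRSZ25} at weight five or six has to use a restriction on the alphabet. We prove no lower bound over $\F_2$ or any other fixed field, and we do not determine $\vartheta(w)$ exactly for $w\geq7$.

\subsection{High-level overview of Theorem~\ref{thm:six}}

The weight-six code depends on two coefficients $\alpha$ and $\beta$, which we first treat as indeterminates. We cut a non-trivial logical operator where it is sparse and reduce it modulo $a$. The result is a planar array with values in a space of dimension $p$, which obeys Pascal's rule up to a few defects. All its rows have the same non-zero sum, which we call the flux.

Differentiating with respect to $\alpha$ produces further arrays on the same support, and their fluxes fill the whole space. This accounts for one factor $p$ in the distance. Differentiation in a parameter is familiar from algebraic geometry \cite{EKL95}, and the link between weight and order of vanishing goes back to \cite{MCJ73}.

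The remaining factor, nearly $p^2$, expresses that arrays with few defects cannot carry flux on a sparse support. We use $\beta$ to convert arrays with defects into exact solutions of Pascal's rule, and we measure the dimension of these solutions at each scale. It is large at scale $p$ because of the flux, and at scale $1$ it is controlled by the weight. A rank inequality for block Hankel matrices connects the two scales in $O(\log\log p)$ steps, each of which loses a constant factor.

\subsection{Organisation of the paper}

Section~\ref{sec:codes} sets up Abelian 2BGA codes over an arbitrary field. Sections~\ref{sec:six}, \ref{sec:five} and \ref{sec:all} treat weight six, weight five and arbitrary weight, and can be read independently of each other.

\section{Abelian Two-Block Codes over an Arbitrary Field}\label{sec:codes}

\subsection{Cycles and boundaries}

Let $K$ be a field and $G$ an abelian group of order $n$. For $f\in K[G]$, we write $|f|$ for its number of terms and $f^*$ for its image under $g\mapsto g^{-1}$. Given non-zero $a,b\in K[G]$ with multiplication matrices $\bA,\bB$, the code $\cC(a,b)$ is defined by
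\[
\bH_X=[\bA\,|\,\bB],\qquad \bH_Z=[\bB^\intercal\,|\,-\bA^\intercal].
\]
Its weight is $w=|a|+|b|$. For $K=\F_q$ it is a CSS code on $2n$ qudits of dimension $q$. We use the same definitions when $K$ is infinite.

The kernel of $\bH_X$ consists of the \emph{cycles}, that is, the pairs $(u,v)$ with $au+bv=0$. The row space of $\bH_Z$ consists of the \emph{boundaries} $(bf,-af)$. A cycle is \emph{non-trivial} if it is not a boundary. The map $(u,v)\mapsto(-v^*,u^*)$ exchanges the roles of $\bH_X$ and $\bH_Z$, so the parameters $[[2n,k,d]]$ are
\[
k=2\dim K[G]/(a,b),\qquad d=\min\{|u|+|v| : (u,v)\text{ a non-trivial cycle}\}.
\]
For a set $S$ of positions with complement $\bar S$, let $\bH^S$ be the submatrix of $\bH$ formed by the columns in $S$. The cycles supported in $S$, modulo the boundaries supported in $S$, form a space of dimension
\begin{equation}\label{eq:rank}
\lambda(S)=\big(|S|-\rank\bH_X^S\big)-\big(\rank\bH_Z-\rank\bH_Z^{\bar S}\big).
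\end{equation}
This allows us to pass from infinite to finite fields.

\begin{lemma}\label{lem:special}
The weight, dimension and distance of $\cC(a,b)$ are preserved in each of the following situations.
\begin{itemize}
\item[(i)] $K$ is a field of rational functions over $\F_p$, the coefficients of $a,b$ are polynomials of degree at most $1$, and the indeterminates are given suitable values in $\F_q$. Here $q$ is any power of $p$ exceeding $16^n$.
\item[(ii)] $K=\Q$, the coefficients of $a,b$ are integers whose squares sum to at most $9$, and they are reduced modulo any prime $q>3^n$.
\end{itemize}
\end{lemma}

\pf By \eqref{eq:rank}, it suffices that every non-zero minor of $\bH_X$ and $\bH_Z$ remain non-zero. In (i), there are at most $2\cdot8^n$ such minors, each of degree at most $n$. Their product has degree at most $16^n<q$, so it does not vanish at every point over $\F_q$. In (ii), the minors have absolute value at most $3^n$ by Hadamard's inequality. \qed

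\subsection{The upper bound}

For completeness, we check that the slab argument of \cite{BT09,AGRSZ25} is insensitive to the field.

\begin{proposition}\label{prop:upper}
Fix $w\geq4$. Every code $\cC(a,b)$ of weight $w$ with $k\geq1$ satisfies \eqref{eq:upper}, with a constant independent of $K$.
\end{proposition}

\pf Let $D=w-2$. Multiplying $a$ and $b$ by group elements, we may assume that both supports contain $1$. We may also assume that they generate $G$, since otherwise the code is a direct sum of copies of a shorter one. Let $M$ be the largest integer with $M^D<n$. We may assume $M\geq4$.

By the pigeonhole principle, some non-zero homomorphism $\chi:G\to\R/\Z$ maps both supports into $(-1/M,1/M)$. Its image then has more than $M$ elements. Cut $\R/\Z$ into $2\lfloor M/4\rfloor$ equal arcs. Their preimages divide the positions into slabs of size $O(n/M)$, and no check meets two slabs of the same parity.

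Let $S$ be the union of the even slabs, and define $\lambda'$ by exchanging $X$ and $Z$ in \eqref{eq:rank}. Then $\lambda(S)+\lambda'(\bar S)=k$, which is the Cleaning Lemma. So $S$ or $\bar S$ supports a non-trivial logical operator. Its restrictions to the individual slabs are logical operators, and one of them is non-trivial. \qed

\subsection{Codes over $p$-groups}

\begin{lemma}\label{lem:pgroup}
Let $K$ have characteristic $p$, let $L$ be a power of $p$ and let $G=(\Z/L\Z)^m$. Let $I$ be the ideal of elements of $K[G]$ whose coefficients sum to zero. Suppose that $a,b\in I$ are linearly independent modulo $I^2$. Then $k=2L^{m-2}$, and a cycle $(u,v)$ is non-trivial if and only if $u\notin(b)$ or $v\notin(a)$. Moreover, $(0,b^{L-1})$ is a non-trivial cycle.
\end{lemma}

\pf The ideal $I$ is nilpotent and its elements have zero $L$-th power. Complete $a,b$ to a basis $a,b,t_3,\dots,t_m$ of $I$ modulo $I^2$. These elements generate $K[G]$, so by comparing dimensions,
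\[
K[G]\cong K[a,b,t_3,\dots,t_m]/(a^L,b^L,t_3^L,\dots,t_m^L).
\]
This gives the value of $k$ and shows that $b^{L-1}\notin(a)$. Boundaries clearly satisfy $u\in(b)$ and $v\in(a)$. Conversely, let $(bu',av')$ be a cycle. Then $ab(u'+v')=0$, so $u'+v'=a^{L-1}f+b^{L-1}g$ for some $f,g$. The cycle is then $(bh,-ah)$ with $h=u'-b^{L-1}g$. \qed

\section{Codes of weight six}\label{sec:six}

\begin{theorem}\label{thm:six}
There is an absolute constant $\kappa>0$ with the following property. Let $p$ be an odd prime, let $G=\langle x\rangle\times\langle y\rangle$ with $x,y$ of order $p^2$, and let $n=p^4$. For every power $q>16^n$ of $p$, there exist $\alpha,\beta\in\F_q$ such that
\[
a=(y-1)-\alpha(x^p-1),\qquad b=(x-1)-\beta(y^p-1)
\]
define a $[[2n,2,d]]$ code of weight six over $\F_q$ with $\kappa\,n^{3/4}/\log^9n\leq d\leq n^{3/4}$.
\end{theorem}

By Lemma~\ref{lem:special}, we may work over $K=\F_p(\alpha,\beta)$ with $\alpha,\beta$ independent indeterminates. Put $X=x^p$ and $Y=y^p$. Lemma~\ref{lem:pgroup} applies and gives $k=2$. Since $b^p=X-1$, the element $b^{p^2-1}=b^{p-1}(X-1)^{p-1}$ has at most $p^3$ terms, so $d\leq p^3$.

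For the rest of the section we fix a non-trivial cycle $(u,v)$. Exchanging $(x,\alpha)$ with $(y,\beta)$ exchanges $a$ and $b$, so by Lemma~\ref{lem:pgroup} we may assume that $v\notin(a)$.

\subsection{Reduction to planar arrays}

Let $F=\F_p(\alpha,\beta^p)$, a subfield of $K$ with $[K:F]=p$. Let $E=F[\langle X\rangle]$ and $E_K=K[\langle X\rangle]$, which have dimension $p$ over $F$ and $K$ respectively. For a function on $\Z^2$ of period $p$ in both coordinates, $\av$ denotes its average.

Suppose that $F$-subspaces $V_\zeta,T_\zeta\subseteq E$ are given for all $\zeta\in\Z^2$. We call a pair $\tilde f,\tilde g:\Z^2\to E_K$ \emph{admissible} if both maps have period $p$ in the first coordinate, $\tilde f(\zeta)$ and $\tilde g(\zeta)$ lie in the $K$-spans of $V_\zeta$ and $T_\zeta$ respectively, and
\begin{equation}\label{eq:adm}
\tilde f(i,j+1)-(1-\beta)\tilde f(i,j)-\beta\tilde f(i+1,j)=\tilde g(i+1,j)-\tilde g(i,j)
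\end{equation}
for all $i,j$. Summing over a period shows that $\sum_{i=0}^{p-1}\tilde f(i,j)$ does not depend on $j$. This sum is the \emph{flux} of the pair.

\begin{lemma}\label{lem:reduction}
The subspaces $V_\zeta,T_\zeta$ can be chosen so that:
\begin{itemize}
\item[(i)] translating $\zeta$ by $(p,0)$ leaves them unchanged, and translating it by $(0,p)$ multiplies them by $X$;
\item[(ii)] $\av(\dim V_\zeta)\leq|v|/p^2$ and $\av(\dim T_\zeta)\leq|u|/p^3$;
\item[(iii)] every element of $E_K$ is the flux of an admissible pair.
\end{itemize}
\end{lemma}

\pf Let $A'=K[\langle x,Y\rangle]$ and write $u=\sum_{l=0}^{p-1}u_ly^l$ with $u_l\in A'$. After multiplying the cycle by a power of $y$, we may assume that $|u_{p-1}|\leq|u|/p$.

Put $\eta=1+\alpha(X-1)$, so that $a=y-\eta$ and $\eta^p=1$. The substitution $y\mapsto\eta$ identifies $K[G]/(a)$ with $K[\langle x\rangle]$ and sends $b$ to $x-1$. The image $\bar v$ of $v$ is non-zero and is annihilated by $x-1$. After scaling, $\bar v=\sum_{e=0}^{p^2-1}x^e$.

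Let $\pi:K[G]\to A'$ be the $A'$-linear map with $\pi(y^l)=\eta^l$ for $0\leq l<p$. Then $\pi(ay^l)=0$ for $0\leq l<p-1$, and $\pi(ay^{p-1})=Y-1$. Applying $\pi$ to $au+bv=0$ gives
\begin{equation}\label{eq:cut}
b\,\pi(v)=-(Y-1)u_{p-1}.
\end{equation}
For $h\in A'$, let $h[i,j]\in E_K$ be the part of $Y^ix^jh$ supported on $\langle X\rangle$. Define $V_\zeta$ as the $F$-span of the $\pi(g)[\zeta]$ for $g\in\supp v$, and $T_\zeta$ as the $F$-span of the $g[\zeta]$ for $g\in\supp u_{p-1}$. Each group element $g$ contributes to exactly one class of $\zeta$ modulo $p$, and its contribution has the form $X^e\eta^l$. Properties (i) and (ii) follow.

By \eqref{eq:cut}, the pair $\tilde f(\zeta)=\pi(v)[\zeta]$, $\tilde g(\zeta)=-u_{p-1}[\zeta]$ is admissible. Setting $Y=1$ in $\pi(v)$ gives $\bar v$, so the flux of this pair is
\[
1+X+\dots+X^{p-1}=(X-1)^{p-1}.
\]
Let $\nabla$ be the derivation of the ring $E_K$ with $\nabla X=X$, $\nabla\alpha=\alpha(\alpha-1)$ and $\nabla\beta=0$. It is well defined because $\nabla(X^p-1)=0$. We have
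\[
\nabla\eta=\alpha X+\alpha(\alpha-1)(X-1)=\alpha\eta,
\]
so $\nabla(X^e\eta^l)=(e+l\alpha)X^e\eta^l$. Hence $\nabla$ preserves the $K$-spans of $V_\zeta$ and $T_\zeta$. It also preserves \eqref{eq:adm}. The fluxes of admissible pairs therefore form a $K$-subspace stable under $\nabla$. For $0\leq e<p$, the element $\nabla^e\big((X-1)^{p-1}\big)$ vanishes at $X=1$ to order exactly $p-1-e$. These elements form a basis of $E_K$, which proves (iii). \qed

\subsection{A rank inequality for Pascal arrays}

For $\zeta\in\Z^2$ and $e\in\Z$, we abbreviate $\zeta+(e,0)$ to $\zeta+e$. We use the triangles
\[
\Delta(M)=\{(i,j)\in\Z^2 : i\geq-M,\ j\geq-M,\ i+j\leq M\}.
\]
They satisfy $\Delta(M)+\Delta(M')\subseteq\Delta(M+M')$, and $|\Delta(8\sigma)|\leq325\sigma^2$ for every integer $\sigma\geq1$.

A \emph{Pascal array} is a map $h:\Delta(M)\to E$ such that $h(i,j+1)=h(i,j)+h(i+1,j)$ whenever all three points lie in $\Delta(M)$. Given an $F$-space $\cH$ of Pascal arrays, let $R_{\rho,\rho'}(\zeta)$ be the dimension of the span of the vectors
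\[
\big(h(\zeta+e+e')\big)_{0\leq e<\rho}\in E^\rho,\qquad h\in\cH,\quad 0\leq e'<\rho'.
\]

\begin{lemma}\label{lem:hankel}
Let $\rho,\sigma$ be positive integers with $2\rho\leq\sigma\leq(p+1)/2$, and let $\cH$ be a space of Pascal arrays on $\Delta(5\sigma)$. Then
\[
\rho\sigma\,R_{\sigma,2\sigma}(0)\leq\sum_{\zeta\in\Delta(4\sigma)}R_{\rho,\rho}(\zeta).
\]
\end{lemma}

\pf Let $z$ be an indeterminate and put $m_{(i,j)}=z^i(1+z)^j$. These functions obey Pascal's rule, and those on the bottom row of $\Delta(5\sigma)$ are linearly independent. Since the bottom row determines a Pascal array, there is an $F$-linear map $H$ on their span that sends $m_\zeta$ to the evaluation map $h\mapsto h(\zeta)$ from $\cH$ to $E$, for every $\zeta\in\Delta(5\sigma)$. Thus $R_{\rho,\rho'}(\zeta)$ is the rank of the block Hankel matrix $\big(H(m_\zeta z^{e+e'})\big)_{e<\rho,\,e'<\rho'}$. We shall construct a block matrix $\bM$ whose rank lies between the two sides of the inequality.

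In the ring $F(z)[s^{\pm1},t^{\pm1}]$, put $P=s-z$ and $Q=t-s-1$. Let $\theta_1=s\,\partial/\partial s$ and $\theta_2=t\,\partial/\partial t$. Consider the operators and Laurent polynomials
\[
\Phi_{\nu,l,e}=\big((1+z)\theta_1+z\theta_2\big)^l(-\theta_1)^e(\theta_1+\theta_2)^{\nu-e},
\qquad
\Psi_{\nu',l',e'}=s^{e'}(st)^{-l'}P^{l'}Q^{\nu'},
\]
where
\[
\sigma-1\leq\nu,\nu'\leq2\sigma-2,\qquad 0\leq l,l'<\rho,\qquad 0\leq e<\sigma,\qquad 0\leq e'<2\sigma.
\]
Let $\langle\Phi,\Psi\rangle\in F(z)$ be the value of $\Phi\Psi$ at $(s,t)=(z,1+z)$.

\smallskip
\emph{Upper bound.} The operator $\Phi$ multiplies $s^it^j$ by a polynomial $\phi_{(i,j)}(z)$ of degree less than $\rho$. Also $\Psi=\sum\psi_{(i,j)}(z)s^it^j$, where the exponents lie in $\Delta(4\sigma)$ and the $\psi_{(i,j)}$ are polynomials of degree less than $\rho$. Therefore
\[
\langle\Phi,\Psi\rangle=\sum_{\zeta\in\Delta(4\sigma)}\phi_\zeta\,\psi_\zeta\,m_\zeta .
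\]
Every term lies in the domain of $H$, since $2\rho\leq\sigma$. Let $\bM=\big(H\langle\Phi,\Psi\rangle\big)_{\Phi,\Psi}$. Expanding $\phi_\zeta$ and $\psi_\zeta$ in powers of $z$ shows that the contribution of $\zeta$ to $\bM$ factors through $\big(H(m_\zeta z^{e+e'})\big)_{e,e'<\rho}$. Hence $\rank\bM\leq\sum_\zeta R_{\rho,\rho}(\zeta)$.

\smallskip
\emph{Lower bound.} The elements $P,Q$ are local coordinates at the point $(z,1+z)$. The function $\Psi_{\nu',l',e'}$ vanishes there to order $\nu'+l'$, with lowest-order term
\[
z^{e'}\big(z(1+z)\big)^{-l'}P^{l'}Q^{\nu'}.
\]
On lowest-order terms, $\theta_1$ acts as $z\partial_P-z\partial_Q$ and $\theta_2$ acts as $(1+z)\partial_Q$. So $\Phi_{\nu,l,e}$, a product of $\nu+l$ derivations, acts on them as
\[
\big(z(1+z)\big)^l\,\partial_P^{\,l}\,(z\partial_Q-z\partial_P)^e\,(\partial_Q+z\partial_P)^{\nu-e}.
\]
It follows that
\[
\langle\Phi_{\nu,l,e},\Psi_{\nu',l',e'}\rangle=
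\begin{cases}
0&\text{if }\nu+l<\nu'+l',\\
0&\text{if }\nu+l=\nu'+l'\text{ and }l>l',\\
l!\,\nu!\,z^{e+e'}&\text{if }(\nu,l)=(\nu',l').
\end{cases}
\]
Order the $\rho\sigma$ pairs $(\nu,l)$ lexicographically by $(\nu+l,-l)$. Then $\bM$ is block triangular. Since $l,\nu<p$, each diagonal block is a non-zero multiple of $\big(H(z^{e+e'})\big)_{e<\sigma,\,e'<2\sigma}$. Hence $\rank\bM\geq\rho\sigma R_{\sigma,2\sigma}(0)$. \qed

\subsection{Comparing scales}

We keep the subspaces of Lemma~\ref{lem:reduction}, and let $c$ be a new indeterminate. A \emph{polynomial solution} on a triangle is a pair of maps $f,g$ on it, with $f(\zeta)\in V_\zeta[c]$ and $g(\zeta)\in T_\zeta[c]$, such that
\begin{equation}\label{eq:poly}
f(i,j+1)-f(i,j)-f(i+1,j)=g(i+1,j)-c\,g(i,j)
\end{equation}
whenever all three points lie in the triangle. Its degree is the largest degree in $c$ of a value of $f$ or $g$. Write $f=\sum_ef_ec^e$ and $g=\sum_eg_ec^e$, and put
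\begin{equation}\label{eq:flat}
f^\flat(\zeta)=\sum_ef_e(\zeta+e).
\end{equation}
If $(f,g)$ has degree less than $\ell$ on $\Delta(M)$, then $f^\flat$ is a Pascal array on $\Delta(M-\ell)$. To see this, take the coefficient of $c^e$ in \eqref{eq:poly} at $(i+e,j)$ and sum over $0\leq e\leq\ell$. The right-hand sides $g_e(i+e+1,j)-g_{e-1}(i+e,j)$ telescope to zero. Note also that
\begin{equation}\label{eq:shift}
(c^ef)^\flat(\zeta)=f^\flat(\zeta+e).
\end{equation}

\begin{definition}
Let $r_\rho(\zeta)$ be the $F$-dimension of the space of vectors $\big(f^\flat(\zeta+e)\big)_{0\leq e<\rho}$, where $(f,g)$ ranges over the polynomial solutions of degree less than $2\rho$ on $\zeta+\Delta(8\rho)$. Let $\tau_\rho(\zeta)$ be the sum of $\dim T_{\zeta'}$ over $\zeta'\in\zeta+\Delta(8\rho)$.
\end{definition}

Both functions have period $p$ in each coordinate, by Lemma~\ref{lem:reduction}(i). To compare different scales we need a classical fact on Kronecker's minimal indices.

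\begin{lemma}[see \cite{F75}]\label{lem:pencil}
Let $\bM_0,\bM_1$ be matrices of the same size over a field. The kernel of $\bM_0+c\bM_1$ contains polynomial vectors $\mathbf b_1,\dots,\mathbf b_N$ with $\sum_i\deg\mathbf b_i\leq\rank\bM_1$ and the following property. For every $\ell$, the polynomial vectors of degree less than $\ell$ in the kernel are spanned by the $c^e\mathbf b_i$ with $e+\deg\mathbf b_i<\ell$.
\end{lemma}

In the terminology of \cite{F75}, the $\mathbf b_i$ form a minimal basis, and the last assertion is the predictable degree property. The sum of their degrees equals the least total degree of a polynomial basis of the row space. This is at most $\rank\bM_1$, because after constant row operations only that many rows involve $c$.

\begin{lemma}\label{lem:descent}
If $2\rho\leq\sigma\leq(p+1)/2$, then for every $\zeta_0\in\Z^2$,
\[
r_\sigma(\zeta_0)\leq\frac1{\rho\sigma}\sum_{\zeta\in\zeta_0+\Delta(4\sigma)}r_\rho(\zeta)+\frac{2\sigma}\rho\,\tau_\sigma(\zeta_0).
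\]
\end{lemma}

\pf We take $\zeta_0$ as the origin. The polynomial solutions on $\Delta(8\sigma)$ form the kernel of a matrix $\bM_0+c\bM_1$ over $F$. Since $c$ multiplies only $g$ in \eqref{eq:poly}, we have $\rank\bM_1\leq\tau_\sigma(0)$. Choose vectors $\mathbf b_i$ as in Lemma~\ref{lem:pencil}. At most $\tau_\sigma(0)/\rho$ of them have degree at least $\rho$, and their multiples contribute at most $2\sigma\tau_\sigma(0)/\rho$ to $r_\sigma(0)$.

Let $\cH$ be the space of restrictions to $\Delta(5\sigma)$ of the arrays $f^\flat$, where $(f,g)$ is a solution of degree less than $\rho$ on $\Delta(8\sigma)$. By \eqref{eq:shift}, the multiples of the remaining $\mathbf b_i$ contribute at most $R_{\sigma,2\sigma}(0)$ to $r_\sigma(0)$.

Finally, let $\zeta\in\Delta(4\sigma)$, so that $\zeta+\Delta(8\rho)\subseteq\Delta(8\sigma)$. If $(f,g)$ has degree less than $\rho$ and $e'<\rho$, then $c^{e'}(f,g)$ restricts to a solution of degree less than $2\rho$ on $\zeta+\Delta(8\rho)$. By \eqref{eq:shift} again, $R_{\rho,\rho}(\zeta)\leq r_\rho(\zeta)$. The result now follows from Lemma~\ref{lem:hankel}. \qed

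At the largest scale, the flux gives an inequality in the other direction.

\begin{lemma}\label{lem:top}
For $\sigma=(p+1)/2$ and every $\zeta\in\Z^2$, we have $r_\sigma(\zeta)\geq p\sigma-\tau_\sigma(\zeta)$.
\end{lemma}

\pf Let $\gamma=\beta/(1-\beta)$. Then $\gamma^p\in F$, and any $p$ consecutive powers of $\gamma$ form a basis of $K$ over $F$. Given an admissible pair with flux $\omega$, put
\[
f(i,j)=\gamma^i(1+\gamma)^j\tilde f(i,j),\qquad g(i,j)=\gamma^{i-1}(1+\gamma)^{j+1}\tilde g(i,j).
\]
As $1+\gamma=1/(1-\beta)$, equation \eqref{eq:adm} becomes \eqref{eq:poly} with $c=\gamma$. Expand $f=\sum_{e=0}^{p-1}f_e\gamma^e$ and $g=\sum_{e=0}^{p-1}g_e\gamma^e$, where $f_e(\zeta')\in V_{\zeta'}$ and $g_e(\zeta')\in T_{\zeta'}$ for all $\zeta'$. Define $f^\flat$ by \eqref{eq:flat}.

Since $\gamma^p\in F$, we have $f_e(i+p,j)=\gamma^pf_e(i,j)$, so $\gamma^{-i}f_e(i,j)$ has period $p$ in $i$. Writing $\zeta=(i_0,j)$, we obtain
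\[
\sum_{i=i_0}^{i_0+p-1}\gamma^{-i}f^\flat(i,j)=\sum_{e=0}^{p-1}\gamma^e\sum_{i=0}^{p-1}\gamma^{-i}f_e(i,j)=(1+\gamma)^j\omega .
\]
So the $p$ values $f^\flat(\zeta+e)\in E$, $0\leq e<p$, are the coordinates of $(1+\gamma)^j\omega$ with respect to a basis of $K$ over $F$. By Lemma~\ref{lem:reduction}(iii), $\omega$ is arbitrary. In particular, the $F$-linear map sending an admissible pair to $\big(f^\flat(\zeta+e)\big)_{0\leq e<\sigma}\in E^\sigma$ is onto.

Now require $g_{p-1}$ to vanish on $\zeta+\Delta(8\sigma)$. This imposes at most $\tau_\sigma(\zeta)$ linear conditions over $F$, so the image still has dimension at least $p\sigma-\tau_\sigma(\zeta)$. For such a pair, substitute $\sum f_ec^e$ and $\sum g_ec^e$ into \eqref{eq:poly} on this triangle. Both sides have degree less than $p$ and they agree at $c=\gamma$, so they are equal. We thus have a polynomial solution of degree less than $p<2\sigma$ with the same $f^\flat$. \qed

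\subsection{Proof of Theorem~\ref{thm:six}}

Put $\mu_\rho=\av(r_\rho)/\rho$ and $\delta=(|u|+|v|)/p^2$. Lemma~\ref{lem:reduction}(ii) gives $\av(\tau_\sigma)\leq325\sigma^2\delta/p$. It also gives $\mu_1\leq2\delta$, because $r_1(\zeta)\leq\dim V_\zeta+\dim V_{\zeta+1}$.

Let $\sigma_0=(p+1)/2$ and, as long as $\sigma_i\geq2$, let
\[
\sigma_{i+1}=\max\big(1,\lfloor\sigma_i^2/(p+1)\rfloor\big).
\]
Then $2\sigma_{i+1}\leq\sigma_i$ and $\sigma_i^2/\sigma_{i+1}\leq2(p+1)\leq3p$. By induction, $\sigma_i\leq(p+1)2^{-2^i}$ whenever $\sigma_i\geq2$. The sequence therefore ends with $\sigma_J=1$ for some $J\leq1+\log_2\log_2(p+1)$.

Averaging Lemma~\ref{lem:descent} over $\zeta_0$ and dividing by $\sigma_i$ gives $\mu_{\sigma_i}\leq325\mu_{\sigma_{i+1}}+1950\,\delta$, and hence
\[
\mu_{\sigma_i}+7\delta\leq325\,(\mu_{\sigma_{i+1}}+7\delta).
\]
Averaging Lemma~\ref{lem:top} gives $p\leq\mu_{\sigma_0}+325\,\delta$. Since $325<2^9$, we conclude that
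\[
p\leq(9\cdot325^J+325)\,\delta=O(\log^9p)\cdot\frac{|u|+|v|}{p^2}.
\]
Every non-trivial cycle therefore has weight $\Omega(p^3/\log^9p)$, with an absolute constant. \qed

\section{Codes of weight five}\label{sec:five}

At weight five there is no logarithmic loss, the group is cyclic, and the coefficients are fixed integers.

\begin{theorem}\label{thm:five}
Let $L\geq2$ and let $G=\langle x\rangle\times\langle z\rangle$, where $x$ has order $L^2$ and $z$ has order $L+1$. This group is cyclic of order $n=L^2(L+1)$. For every prime $q>3^n$, the elements
\[
a=2-x^L-z,\qquad b=1-x
\]
define a $[[2n,2,d]]$ code of weight five over $\F_q$ with $L^2/7\leq d\leq L^2$.
\end{theorem}

We work over $\Q$ and count sign changes, as in Descartes' rule. Related counts are used for sparse polynomials restricted to a line in \cite{A09,LPe11}. For $f=\sum f_iy^i\in\Q[y]/(y^\ell-1)$, let $S(f)$ be the number of sign changes in the cyclic sequence of its non-zero coefficients, with $S(0)=0$. Modifying one coefficient changes $S(f)$ by at most $2$.

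\begin{lemma}\label{lem:signs}
We have $S((2-y)f)\geq S(f)$. If $f\neq0$ has two cyclically consecutive zero coefficients, then $S((2-y)^2f)\geq S(f)+2$.
\end{lemma}

\pf Let $g=(2-y)f$, so that $g_i=2f_i-f_{i-1}$. Call $i$ a \emph{head} if $f_i\neq0$ and the previous non-zero coefficient has the opposite sign. There are $S(f)$ heads, their signs alternate, and $g_i$ has the sign of $f_i$ at each of them. This proves the first claim.

Consider a maximal non-empty run of zeros $f_i=\dots=f_{j-1}=0$. Then $g_i=-f_{i-1}$ and $g_j=2f_j$. If $f_{i-1}f_j>0$, adding $i$ and $j$ to the heads gives a set on which $g$ still alternates, so $S(g)\geq S(f)+2$. If $f_{i-1}f_j<0$ and the run has length at least two, then $g_i$ and $g_j$ have the same sign and enclose a non-empty run of zeros of $g$. The previous case then applies to $g$. Together with the first claim, this proves the second. \qed

Put $y=x^L$ and $H=\langle y\rangle\times\langle z\rangle$. We view an element of $\Q[H]$ as an array with $L+1$ rows, indexed by the powers of $z$, and $L$ columns, indexed by the powers of $y$.

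\begin{lemma}\label{lem:rows}
An element $f\in\Q[H]$ has at most $2|f|/L+3|af|$ non-zero rows. The same bound holds for its columns.
\end{lemma}

\pf Write $f=\sum_jf^{(j)}z^j$ and $af=\sum_jh^{(j)}z^j$, with rows in $\Q[\langle y\rangle]$. Then $f^{(j-1)}=(2-y)f^{(j)}-h^{(j)}$, so
\[
f^{(j-2)}=(2-y)^2f^{(j)}-(2-y)h^{(j)}-h^{(j-1)}.
\]
Hence $S(f^{(j-2)})\geq S((2-y)^2f^{(j)})-4|h^{(j)}|-2|h^{(j-1)}|$. Sum over all $j$ modulo $L+1$ and apply Lemma~\ref{lem:signs}. We find that at most $3|af|$ non-zero rows contain two consecutive zeros. Every other non-zero row has weight at least $L/2$. For the columns, exchange $y$ and $z$. \qed

\noindent\textit{Proof of Theorem~\ref{thm:five}:}
By Lemma~\ref{lem:special}(ii), it suffices to work over $\Q$. We have $\Q[G]/(a,b)=\Q$, so $k=2$. Let $\varepsilon(f)$ be the sum of the coefficients of $f$. The map $(u,v)\mapsto(\varepsilon(u),\varepsilon(v))$ vanishes on boundaries, and it sends the cycles $(\sum_{g\in G}g,0)$ and $(0,\sum_{i<L^2}x^i)$ to a basis of $\Q^2$. So a cycle is a boundary exactly when $\varepsilon(u)=\varepsilon(v)=0$. In particular, $d\leq L^2$.

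Let $(u,v)$ be a cycle with $|u|+|v|<L^2/7$. As in the averaging argument of \cite{PK22}, we multiply by a partial geometric sum, here $\Sigma=1+x+\dots+x^{L-1}$. This gives $a\Sigma u+(1-y)v=0$.

Decompose $\Q[G]=\bigoplus_{e=0}^{L-1}x^e\Q[H]$. Choose $e$ such that the $e$-th component $g\in\Q[H]$ of $v$ satisfies $|g|\leq|v|/L$, and let $f$ be the $e$-th component of $\Sigma u$. Then
\begin{equation}\label{eq:fold}
af+(1-y)g=0 .
\end{equation}
Each term of $u$ contributes exactly once to $f$, so $|f|\leq|u|$ and $\varepsilon(f)=\varepsilon(u)$. The image of $v$ in $\Q[G/H]$ is annihilated by $1-x$, so $\varepsilon(g)=\varepsilon(v)/L$.

By \eqref{eq:fold} we have $|af|\leq2|g|$, and therefore
\[
2|f|/L+3|af|+|g|\leq(2|u|+7|v|)/L<L .
\]
By Lemma~\ref{lem:rows}, $f$ has a zero row, and there is a column on which both $f$ and $g$ vanish. Setting $y=1$ in \eqref{eq:fold} shows that all rows of $f$ have the same sum, so $\varepsilon(f)=0$. Setting $z=1$ shows that all columns of $f+g$ have the same sum, so $\varepsilon(g)=0$ as well. Hence $(u,v)$ is a boundary. \qed

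\section{Codes of arbitrary weight}\label{sec:all}

\begin{theorem}\label{thm:all}
Let $w\geq4$ and $m=\lfloor w/2\rfloor$. Let $p$ be a prime, let $G=(\Z/p\Z)^m$ with generators $x_1,\dots,x_m$, and let $n=p^m$. For every power $q>16^n$ of $p$, there exist $\alpha_i,\beta_i\in\F_q$ such that
\[
a=\sum_{i=1}^{w-m-1}\alpha_i(x_i-1),\qquad b=\sum_{i=2}^m\beta_i(x_i-1)
\]
define a code of weight $w$ over $\F_q$ with parameters $[[2p^m,\,2p^{m-2},\,\binom{p+m-2}{m-1}]]$. In particular, $d\geq n^{1-1/m}/(m-1)!$.
\end{theorem}

For $w=4$ this is the toric code, and for $w=6$ it is a fractal code of the type introduced in \cite{Y13b}. The codes are local and translation-invariant on the cubic torus of dimension $m$. For fixed $w$ they satisfy $kd^{2/(m-1)}=\Theta(n)$, which is the order of the trade-off in \cite{BPT10}.

Let $K$ be the field of rational functions over $\F_p$ in the $\alpha_i$ and $\beta_i$, and let $F$ now be the subfield generated by the $\beta_i$. Coefficients that do not occur in $a$ or $b$ are taken to be zero. Put $t_i=x_i-1$.

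\begin{lemma}\label{lem:simplex}
If $(u,v)$ is a cycle over $K$ and $u\notin(b)$, then $|u|\geq\binom{p+m-2}{m-1}$.
\end{lemma}

\pf Eliminating $t_m$ identifies $B=F[G]/(b)$ with the graded ring
\[
F[t_1,\dots,t_{m-1}]/(t_1^p,\dots,t_{m-1}^p).
\]
Let $U\subseteq B$ be the $F$-span of the images of the elements of $\supp u$. Let $\ini U$ be the span of the lowest-degree homogeneous parts of the elements of $U$. Then $\dim\ini U=\dim U\leq|u|$, and $\ini(U\otimes K)=(\ini U)\otimes K$.

We first show that $\ini U$ is closed under partial derivatives. Consider the derivations $\delta_i=x_i\,\partial/\partial x_i-\beta_i\,\partial/\partial\beta_i$ of $F[G]$, the second term being omitted when $\beta_i=0$. They do not enlarge supports, and $\delta_ib=\beta_i$. For $i<m$, the derivation $\nabla_i=\delta_i-(\beta_i/\beta_m)\delta_m$ annihilates $b$, so it acts on $B$ and preserves $U$. For $j<m$, we have $\nabla_it_j=1+t_i$ if $j=i$ and $\nabla_it_j=0$ otherwise. Thus $\nabla_i$ is the sum of $\partial/\partial t_i$ and a map that preserves degrees. It follows that $\partial/\partial t_i$ preserves $\ini U$.

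The image of $a$ in $B\otimes K$ is the linear form $\bar a=\sum_{i<m}\alpha_i't_i$, where the coefficients $\alpha_i'=\alpha_i-\alpha_m\beta_i/\beta_m$ are algebraically independent over $F$. The image of $u$ is non-zero and is annihilated by $\bar a$, and so is its lowest-degree part. In the coordinates $\bar a,t_2,\dots,t_{m-1}$, this part therefore equals $\bar a^{p-1}h(t_2,\dots,t_{m-1})$, with $h$ non-zero, homogeneous, and of degree less than $p$ in each variable. Differentiating in these coordinates according to a monomial of $h$, we find that $(\ini U)\otimes K$ contains
\[
\bar a^{p-1}=\sum_{e_1+\dots+e_{m-1}=p-1}\frac{(p-1)!}{e_1!\cdots e_{m-1}!}\prod_{i<m}(\alpha_i't_i)^{e_i}.
\]
The multinomial coefficients are non-zero, and the monomials in the $\alpha_i'$ are linearly independent over $F$. So $\ini U$ contains every monomial of degree $p-1$. By differentiation it contains all $\binom{p+m-2}{m-1}$ monomials of degree at most $p-1$. \qed

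\noindent\textit{Proof of Theorem~\ref{thm:all}:}
By Lemma~\ref{lem:special}(i), it suffices to work over $K$. Lemma~\ref{lem:pgroup} gives $k=2p^{m-2}$ and the non-trivial cycle $(0,b^{p-1})$. Since $b$ has $m$ terms, this cycle has weight at most $\binom{p+m-2}{m-1}$.

Conversely, a non-trivial cycle satisfies $u\notin(b)$ or $v\notin(a)$. The first case is Lemma~\ref{lem:simplex}. Its proof used only that one variable, $t_m$, occurs in $b$ while all the others occur in $a$. Since $t_1$ occurs in $a$ while all the others occur in $b$, the same proof gives $|v|\geq\binom{p+m-2}{m-1}$ in the second case. \qed

\begin{thebibliography}{AGRSZ25}

\bibitem[A09]{A09} M.~Avenda\~no. The number of roots of a lacunary bivariate polynomial on a line. \emph{J. Symbolic Comput.} 44, 2009.

\bibitem[ADVK26]{ADVK26} T.~Aswanth, S.~Dang, G.~K.~Verma, N.~Kashyap. Weight-6 generalized bicycle codes with growing dimension and minimum distance. arXiv:2611.37930.

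\bibitem[AGRSZ25]{AGRSZ25} F.~Arnault, P.~Gaborit, W.~Rozendaal, N.~Saussay, G.~Z\'emor. A variant of the Bravyi-Terhal bound for arbitrary boundary conditions. arXiv:2502.04995.

\bibitem[BCG+24]{IBM24} S.~Bravyi, A.~W.~Cross, J.~M.~Gambetta, D.~Maslov, P.~Rall, T.~J.~Yoder. High-threshold and low-overhead fault-tolerant quantum memory. \emph{Nature} 627, 778--782, 2024.

\bibitem[BPT10]{BPT10} S.~Bravyi, D.~Poulin, B.~Terhal. Tradeoffs for reliable quantum information storage in 2D systems. \emph{Phys. Rev. Lett.} 104, 050503, 2010.

\bibitem[BT09]{BT09} S.~Bravyi, B.~Terhal. A no-go theorem for a two-dimensional self-correcting quantum memory based on stabilizer codes. \emph{New J. Phys.} 11, 043029, 2009.

\bibitem[EKL95]{EKL95} L.~Ein, O.~K\"uchle, R.~Lazarsfeld. Local positivity of ample line bundles. \emph{J. Differential Geom.} 42, 1995.

\bibitem[F75]{F75} G.~D.~Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. \emph{SIAM J. Control} 13, 493--520, 1975.

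\bibitem[H26]{H26} M.~Halla. Qudit twisted-torus codes in the bivariate bicycle framework. arXiv:2602.04443.

\bibitem[KP13]{KP13} A.~A.~Kovalev, L.~P.~Pryadko. Quantum Kronecker sum-product low-density parity-check codes with finite rate. \emph{Phys. Rev. A} 88, 012311, 2013.

\bibitem[LC26]{LC26} Z.~Liang, Y.-A.~Chen. Generalized $\Z_p$ toric codes as qudit low-density parity-check codes. arXiv:2602.20158.

\bibitem[LP11]{LPe11} J.~Lebl, H.~Peters. Polynomials constant on a hyperplane and CR maps of hyperquadrics. \emph{Mosc. Math. J.} 11, 2011.

\bibitem[LP24]{LP24} H.-K.~Lin, L.~P.~Pryadko. Quantum two-block group algebra codes. \emph{Phys. Rev. A} 109, 022407, 2024.

\bibitem[LWH23]{LWH23} T.-C.~Lin, A.~Wills, M.-H.~Hsieh. Geometrically local quantum and classical codes from subdivision. arXiv:2309.16104.

\bibitem[MCJ73]{MCJ73} J.~L.~Massey, D.~J.~Costello, J.~Justesen. Polynomial weights and code constructions. \emph{IEEE Trans. Inform. Theory} 19, 1973.

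\bibitem[PK22]{PK22} P.~Panteleev, G.~Kalachev. Quantum LDPC codes with almost linear minimum distance. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem[WB24]{WB24} D.~J.~Williamson, N.~Baspin. Layer codes. \emph{Nature Commun.} 15, 2024.

\bibitem[WP22]{WP22} R.~Wang, L.~P.~Pryadko. Distance bounds for generalized bicycle codes. \emph{Symmetry} 14, 1348, 2022.

\bibitem[Y13a]{Y13a} B.~Yoshida. Information storage capacity of discrete spin systems. \emph{Ann. Physics} 338, 2013. arXiv:1111.3275.

\bibitem[Y13b]{Y13b} B.~Yoshida. Exotic topological order in fractal spin liquids. \emph{Phys. Rev. B} 88, 125122, 2013.

\end{thebibliography}

\end{document}
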